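# A sharp dimension bound for robust affine equivariant M-estimation, with consequences for multivariate quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate quantile meant for regression should be defined by a loss function, need no moments, and transform correctly when the components of the response are rescaled or mixed. We determine how many parameters these requirements cost. Let $p\ge2$, and let $\theta$ be an $\mathbb R^m$-valued functional of densities on $\mathbb R^p$, defined and continuous on a total variation neighborhood of one elliptical density. Suppose that $\theta$ has convex level sets, as does every unique minimizer of an expected loss and every unique root of estimating equations. We prove that if any function of $\theta$ is an affine equivariant point or nonempty bounded region, then $m\ge p(p+3)/2$. This is the dimension of a mean vector and a volatility matrix together, and the multivariate $t$ likelihood attains it. Neither $\theta$ nor the loss is assumed to be smooth or equivariant. For a single equivariant directional quantile near a Gaussian law, with $p\ge3$, we obtain $m\ge p(p+1)/2-1$. We also show that, on elliptical families with Cauchy tails, such a $\theta$ can yield an equivariant point only if it determines the shape of the volatility matrix up to countably many values.

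**Keywords:** affine equivariance, elicitation complexity, geometric quantiles, M-estimation, stochastic regression.

## 1. Introduction

A univariate conditional quantile can be estimated on its own. One minimizes a kernel-weighted check loss in one unknown, and the target responds correctly to changes in location and volatility, although neither is estimated. This paper shows that the property has no robust multivariate counterpart, and finds the exact number of unknowns that must be fitted instead.

Our starting point is the stochastic regression model of Rai, Roy, Dattner and Deb (2026),
$$Y_t=\mu(X_t)+\Sigma^{1/2}(X_t)\,e_t, \tag{1}$$
where $Y_t\in\mathbb R^p$, the matrix $\Sigma^{1/2}(x)$ is invertible, and $e_t$ is independent of $X_t$. A vector-valued summary $T$ of a distribution respects this model if
$$T(Y_t\mid X_t=x)=\mu(x)+\Sigma^{1/2}(x)\,T(e_t) \tag{2}$$
for every drift, every invertible volatility factor and every innovation law. This is affine equivariance. It also ensures that the summary does not depend on the units of the individual assets or on the choice of basis portfolios.

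Rai et al. summarize joint risk by geometric quantiles. Their stated reasons are that these solve a convex problem, are unique, and are affine equivariant. The last property is known to hold only for similarity transformations. The question remains whether some other loss, perhaps with a few auxiliary parameters, gives what they wanted.

We prove three results. They concern $p\ge2$ and fitted parameters that have convex level sets and are continuous in total variation.

First, on elliptical families with Cauchy tails, any such fit that yields an equivariant vector determines the shape of $\Sigma$ up to countably many values. Second, on a neighborhood of any elliptical density, the smallest possible number of fitted parameters is exactly
$$p+\frac{p(p+1)}2=\frac{p(p+3)}2 .$$
Third, the same lower bound holds for equivariant quantile regions and contours, and a bound of the same order holds for one directional quantile near a Gaussian law when $p\ge3$.

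Section 2 reviews earlier work and Section 3 states the results. Section 4 compares standard procedures with the bound, Section 5 returns to model (1), and Section 6 concludes. The proofs are in the Appendix.

## 2. Literature Review

Geometric quantiles were introduced by Chaudhuri (1996). Koltchinskii (1997) developed their theory, and Chowdhury and Chaudhuri (2019) studied conditional versions. Hallin and Konen (2024) list their equivariance properties. Chakraborty (2001) and Serfling (2010) make them affine equivariant by standardizing the data with an estimated matrix.

Robust location estimation has followed the same route since Maronna (1976), who estimated location and scatter simultaneously. For the multivariate $t$ likelihood, which has $p(p+3)/2$ parameters, existence, uniqueness and continuity are due to Kent and Tyler (1991) and Dudley, Sidenko and Wang (2009). Hettmansperger and Randles (2002) pair the geometric median with the shape matrix of Tyler (1987), using one parameter fewer. These works show that fitting a matrix is sufficient for equivariance. They do not show that it is necessary.

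The closest impossibility result is due to Obenchain (1971); see Dudley (2006, Theorem 4). For $p\ge2$, equivariance under singular as well as invertible affine maps forces the sample mean. Hence no equivariant location functional is weakly continuous on all laws. That argument rests on laws concentrated on hyperplanes. It says nothing about densities, on which continuous equivariant functionals do exist.

The least dimension of a loss minimizer from which a functional can be recovered is its elicitation complexity (Lambert, Pennock and Shoham, 2008; Fissler and Ziegel, 2016; Frongillo and Kash, 2021). Osband (1985) observed that loss minimizers have convex level sets. Frongillo and Kash bound the complexity of Bayes risks when the fitted parameter is identifiable. Finocchiaro, Frongillo and Waggoner (2021) treat convex losses, and Jia (2026) treats central moments. These bounds concern specified targets. Ours applies to all equivariant targets at once, and assumes neither identifiability nor a convex loss. We know of no earlier bound of order $p^2$ for this problem.

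## 3. Methodology

Throughout, $p\ge2$ and $|\cdot|$ is the Euclidean norm. We write $\mathcal P$ for the set of probability densities on $\mathbb R^p$, with the $L^1$ (total variation) metric. Affine maps are always invertible. If $Y$ has density $f$, then $g_*f$ is the density of $g(Y)$. A density is *spherical* if it is invariant under the orthogonal group $O(p)$, and *elliptical* if it is an affine image of a spherical density.

### 3.1 Mathematical framework

Let $\mathcal U\subseteq\mathcal P$ be open and convex. It may be all of $\mathcal P$, or an arbitrarily small ball around a Gaussian density.

**Definition.** A *fit of dimension $m$* on $\mathcal U$ is a continuous map $\theta:\mathcal U\to\mathbb R^m$ whose level sets $\theta^{-1}(c)$ are convex. A *report* is a functional $T=h\circ\theta$, where $h$ is an arbitrary map. An $\mathbb R^p$-valued report is *equivariant* if
$$T(g_*f)=g(T(f))\quad\text{whenever $g$ is affine and } f,\ g_*f\in\mathcal U. \tag{3}$$

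Level sets are convex whenever $\theta(f)$ is the unique minimizer of an expected loss $\int\rho(\eta,y)f(y)\,dy$, since a common minimizer for two densities is a minimizer for their mixtures. The same holds for the unique root of any family of estimating equations. It also holds for a procedure in several stages of either kind, if $\theta$ lists the parameters of all stages.

Continuity in total variation is weaker than the weak continuity underlying qualitative robustness (Hampel, 1971). It is also necessary for locally uniformly consistent estimation from independent data, because the law of a sample of fixed size depends continuously on $f$. Every open $\mathcal U\neq\emptyset$ contains densities without a mean, so ordinary moments are not fits.

### 3.2 Lower bounds for equivariant location

A spherical density $f_0$ has *Cauchy tails* if it is positive and continuous and $|y|^{p+1}f_0(y)$ has a finite positive limit as $|y|\to\infty$. Write $f_{\mu,\Sigma}$ for the density of $\mu+\Sigma^{1/2}e$ when $e$ has density $f_0$. The *shape* of $\Sigma$ is $\Sigma/(\det\Sigma)^{1/p}$.

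**Theorem 1.** *Let $\theta$ be a fit of any finite dimension on $\mathcal U$, with an equivariant report $h\circ\theta$. Let $f_0$ be spherical with Cauchy tails. For each $c$, the densities $f_{\mu,\Sigma}\in\mathcal U$ with $\theta(f_{\mu,\Sigma})=c$ all have $\mu=h(c)$, and their matrices $\Sigma$ have at most countably many shapes.*

The proof first shows that a level set is locally governed by at most $m$ moment conditions. Equivariance forces one of these to have a finite expansion in spherical harmonics after standardization by $\Sigma$. Finitely many conditions can achieve this for only countably many shapes.

The next theorem is the main result.

**Theorem 2.**

*(i) Suppose that $\mathcal U$ contains an elliptical density. If a fit of dimension $m$ on $\mathcal U$ has an equivariant report, then*
$$m\ge\frac{p(p+3)}2 .$$

*(ii) The bound is attained on all of $\mathcal P$. For $\nu>1$, the minimizer of the expectation of*
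$$\rho_\nu(\mu,\Sigma;y)=\frac12\log\det\Sigma+\frac{\nu+p}2\log\frac{\nu+(y-\mu)^\top\Sigma^{-1}(y-\mu)}{\nu+|y|^2} \tag{4}$$
*is a fit of dimension $p(p+3)/2$, and its component $\mu$ is equivariant.*

Part (ii) follows directly from Kent and Tyler (1991) and Dudley et al. (2009). Part (i) is new.

Location and shape together have dimension $p(p+3)/2-1$, so Theorem 1 accounts for all parameters but one. To gain the last one, we show that a fit of that dimension would have a level set defined, in suitable coordinates, by
$$\mathbb E\,\frac{Y}{|Y|}=0,\qquad \mathbb E\,\frac{YY^\top}{|Y|^2}=\frac Ip . \tag{5}$$
These are the equations of the geometric median and Tyler's shape matrix. We then show that they fail to determine the center for some densities arbitrarily close to a spherical one.

### 3.3 Lower bounds for multivariate quantiles

Theorem 2 applies to the center of any equivariant family of quantiles. It also applies to the other objects that such a family provides.

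**Corollary 1.** *Let $\theta$ be a fit of dimension $m$ on $\mathcal U$, and let $T=h\circ\theta$.*

*(i) Suppose that $\mathcal U$ contains an elliptical density and that $T(f)$ is a nonempty bounded subset of $\mathbb R^p$ satisfying (3). Then $m\ge p(p+3)/2$.*

*(ii) Suppose that $p\ge3$, that $\mathcal U$ contains a Gaussian density, and that $u\ne0$ is fixed. If $T$ is $\mathbb R^p$-valued and satisfies (3) for the maps $g(y)=My+b$ with $Mu=u$, then $m\ge p(p+1)/2-1$.*

Part (i) covers quantile regions and contours, and the ellipsoids defined by the minimizer of (4) attain it. Part (ii) covers a single quantile in direction $u$ under the equivariance rule of Chakraborty (2001), in which $u$ transforms into $|u|Mu/|Mu|$.

For convex losses, continuity need not be assumed.

**Corollary 2.** *Let $\rho(\eta,y)$ be convex in $\eta$ on an open convex subset of $\mathbb R^m$. Suppose that for every $f\in\mathcal P$ the expected loss is finite at every $\eta$ and has a unique minimizer $\theta(f)$. If some $\mathbb R^p$-valued function of $\theta$ is equivariant, then $m\ge p(p+3)/2$.*

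The geometric quantile loss $|y-q|-|y|-u^\top q$, with $|u|<1$, is such a loss with $m=p$. Thus no other loss of this kind can supply the missing equivariance without at least $p(p+1)/2$ further unknowns.

## 4. A short comparison of standard procedures

Each of the first four procedures below has fewer parameters than Theorem 2 requires, and each gives up one hypothesis.

| Procedure | Parameters | What fails |
|---|---|---|
| Geometric median | $p$ | Equivariance |
| Mean | $p$ | Existence and continuity on an open set |
| The location component of (4) alone | $p$ | Convex level sets (by Theorem 2) |
| Hettmansperger–Randles equations (5) | $p(p+3)/2-1$ | Uniqueness of the root (Lemma 6) |
| Multivariate $t$ likelihood (4) | $p(p+3)/2$ | Nothing |

## 5. Application

In model (1), a local constant M-estimator minimizes
$$\sum_{t=1}^nK_{b_n}(x-X_t)\,\rho(\eta,Y_t)$$
over $\eta\in\mathbb R^m$, where $K_{b_n}$ is a kernel with bandwidth $b_n$. If $e_t$ has density $f$, the population target is $\theta((g_x)_*f)$, where $g_x(y)=\mu(x)+\Sigma^{1/2}(x)y$. Requirement (2) is therefore exactly (3).

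Suppose that the target is unique and continuous on $\mathcal P$. By Theorem 2, a method satisfying (2) must fit at least $p(p+3)/2$ functions of $x$. This means five functions for the two stocks studied by Rai et al., and 5150 for a hundred assets. The bound concerns the target itself, so no choice of kernel, bandwidth or dependence assumption affects it.

The same count applies to forecast evaluation. A continuous equivariant vector forecast cannot be assessed on its own by a strictly consistent scoring function. It must be accompanied by at least $p(p+1)/2$ further continuous forecasts.

## 6. Conclusions

For $p\ge2$, continuous M-estimation near an elliptical density needs exactly $p(p+3)/2$ parameters to be affine equivariant. The classical practice of fitting location and scatter together is thus optimal in dimension.

We have not settled three related questions. One is the exact count for a single directional quantile. Another is whether the bound holds on open sets that contain no elliptical density. The last is whether any convex loss, in any finite dimension, meets the conditions of Corollary 2 with an equivariant report; the loss (4) is not convex. Our results also place no restriction on procedures that are not functions of a finite-dimensional fit, such as those defined through depth or optimal transport.

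## References

Bonk, M. and Kleiner, B. (2002). Rigidity for quasi-Möbius group actions. *J. Differential Geom.* 61, 81–106. arXiv:math/0006137.

Chakraborty, B. (2001). On affine equivariant multivariate quantiles. *Ann. Inst. Statist. Math.* 53, 380–403.

Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* 91, 862–872.

Chowdhury, J. and Chaudhuri, P. (2019). Nonparametric depth and quantile regression for functional data. *Bernoulli* 25, 395–423.

DeVore, R., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* 63, 469–478.

Dudley, R. M. (2006). Some facts about functionals of location and scatter. *IMS Lecture Notes Monogr. Ser.* 51, 207–219.

Dudley, R. M., Sidenko, S. and Wang, Z. (2009). Differentiability of $t$-functionals of location and scatter. *Ann. Statist.* 37, 939–960. Long version: arXiv:0801.3052.

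Finocchiaro, J., Frongillo, R. and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* 44, 1680–1707.

Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* 108, 857–879.

Hallin, M. and Konen, D. (2024). Multivariate quantiles: geometric and measure-transportation-based contours. arXiv:2401.02499.

Hampel, F. R. (1971). A general qualitative definition of robustness. *Ann. Math. Statist.* 42, 1887–1896.

Hettmansperger, T. P. and Randles, R. H. (2002). A practical affine equivariant multivariate median. *Biometrika* 89, 851–860.

Jia, J. (2026). An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 2102–2119.

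Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. *Ann. Statist.* 25, 435–477.

Lambert, N. S., Pennock, D. M. and Shoham, Y. (2008). Eliciting properties of probability distributions. *Proc. 9th ACM Conference on Electronic Commerce*, 129–138.

Łojasiewicz, S. (1965). *Ensembles semi-analytiques.* IHÉS lecture notes.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4, 51–67.

Neumann, P. M. (1976). The structure of finitary permutation groups. *Arch. Math.* 27, 3–17.

Obenchain, R. L. (1971). Multivariate procedures invariant under linear transformations. *Ann. Math. Statist.* 42, 1569–1578.

Osband, K. H. (1985). *Providing Incentives for Better Cost Forecasting.* PhD thesis, University of California, Berkeley.

Rai, K., Roy, A., Dattner, I. and Deb, S. (2026). A nonparametric approach to understand multivariate quantile dynamics in financial time series. arXiv:2603.16400.

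Serfling, R. (2010). Equivariance and invariance properties of multivariate quantile and related functions, and the role of standardisation. *J. Nonparametr. Stat.* 22, 915–936.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

## Appendix A. Proofs

### A.1 Notation

Put $\omega(y)=(1+|y|^2)^{-(p+1)/2}$ and $\mathcal L=L^1(\omega\,dy)$. This space contains the constants and **no other polynomials**. Its dual is
$$\mathcal B=\{\phi:\ \|\phi\|_{\mathcal B}=\operatorname{ess\,sup}|\phi|/\omega<\infty\},\qquad\langle\phi,v\rangle=\int\phi v .$$
We write $\phi\perp W$ if $\langle\phi,v\rangle=0$ for all $v\in W$.

Let $\mathcal B_c$ consist of those $\phi$ for which $\phi/\omega$ extends continuously to the compactification of $\mathbb R^p$ by a sphere at infinity. It is separable and contains the space $\mathcal C_{00}$ of compactly supported continuous functions. For affine $g$, both $g$ and $(\omega\circ g)/\omega$ extend to this compactification, continuously in $g$. Hence affine maps preserve $\mathcal L$, $\mathcal B$ and $\mathcal B_c$, with $\langle g_*\phi,v\rangle=\langle\phi,v\circ g\rangle$. Their actions on $\mathcal L$, $\mathcal B_c$ and $\mathcal P$ are jointly continuous.

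Let $\mathcal P_*$ be the set of densities $f\in\mathcal B$ with $\operatorname{ess\,inf}f/\omega>0$. Put
$$\mathcal P_c=\mathcal P_*\cap\mathcal B_c,\qquad\mathcal U_*=\mathcal U\cap\mathcal P_*,\qquad\mathcal U_c=\mathcal U\cap\mathcal P_c .$$
The set $\mathcal U_*$ is convex and open in the hyperplane $\{\int\phi=1\}$ of $\mathcal B$.

Throughout, $\theta$ is a fit of dimension $m$ with equivariant report $T=h\circ\theta$. *Changing coordinates by $g$* means replacing $\theta$ by $f\mapsto\theta(g_*f)$ and $h$ by $g^{-1}\circ h$. This preserves all hypotheses. By (3), $T(f)$ is the center of $f$ whenever $f\in\mathcal U$ is centrally symmetric. Finally, $\mathcal S$ denotes the space of symmetric $p\times p$ matrices with trace zero.

### A.2 Level sets

For $f\in\mathcal U_*$ define
$$\Gamma_f=\{f'\in\mathcal U_*:\theta(f')=\theta(f)\},\qquad D_f=\{\phi\in\mathcal B:f\pm\epsilon\phi\in\Gamma_f\text{ for some }\epsilon>0\},$$
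$$W_f=\{v\in\mathcal L:\langle f,v\rangle=0\text{ and }\langle\phi,v\rangle=0\text{ for all }\phi\in D_f\}.$$
The space $W_f$ contains no nonzero constant. The first lemma shows that it acts as a set of estimating functions. The Borsuk–Ulam theorem is used here as in the theory of nonlinear widths (DeVore, Howard and Micchelli, 1989).

**Lemma 1.** *Let $f\in\mathcal U_*$.*

*(a) $\dim W_f\le m$, and $D_f$ is the annihilator of $W_f+\mathbb R1$.*

*(b) There is $\epsilon>0$ such that $f+\phi\in\Gamma_f$ whenever $\phi\in D_f$ and $\|\phi\|_{\mathcal B}\le\epsilon$.*

*(c) If $f'\in\Gamma_f$, then $W_{(f+f')/2}\subseteq W_f\cap W_{f'}$.*

*(d) If $v\in\mathcal L$, $\langle f,v\rangle=0$, and $\langle\cdot,v\rangle$ does not change sign on $\Gamma_f$, then $v\in W_f$.*

*(e) For small $\delta$, the set $\{f'\in\Gamma_f:\|f'-f\|_{\mathcal B}\le\delta\}$ is weak-star compact.*

*Proof.* Take $\delta$ so small that $f+\phi\in\mathcal U_*$ whenever $\int\phi=0$ and $\|\phi\|_{\mathcal B}\le\delta$. The set in (e) is convex and closed in $L^1$, hence weakly closed in $L^1$. Bounded functions belong to $\mathcal L$, so the set is weak-star closed in $\mathcal B$. It is also bounded, which proves (e).

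It follows that $K=\{\phi:\|\phi\|_{\mathcal B}\le\delta,\ f\pm\phi\in\Gamma_f\}$ is symmetric, convex and weak-star compact. Also $D_f=\bigcup_{j\ge1}jK$, so $D_f$ is a linear space.

Let $F$ be any $(m+1)$-dimensional subspace of $\{\phi\in\mathcal B:\int\phi=0\}$. The Borsuk–Ulam theorem gives $\phi\in F$ of norm $\delta$ with $\theta(f+\phi)=\theta(f-\phi)$. Level sets are convex, so this common value is $\theta(f)$. Thus $F\cap D_f\ne\{0\}$, and $D_f$ has codimension at most $m+1$ in $\mathcal B$.

Let $K'$ be the closed unit ball of a finite-dimensional complement of $D_f$. The set $K+K'$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains a closed ball of some radius $\epsilon$ about zero. An element of $D_f$ in this ball has no component in the complement, so it lies in $K$. This proves (b).

It also shows that $D_f$ meets that ball in a weak-star closed set. By the Krein–Šmulian theorem, $D_f$ is weak-star closed. Its annihilator in $\mathcal L$ is $W_f\oplus\mathbb R1$, and (a) follows.

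For (c), convexity shows that $D_{(f+f')/2}$ contains $D_f$, $D_{f'}$ and $f-f'$. For (d), evaluate $v$ at $f\pm\epsilon\phi$. ∎

The next lemma brings in equivariance.

**Lemma 2.** *Let $f\in\mathcal U_c$ with $T(f)=0$, and let $M$ be an invertible matrix with $M_*f\in\Gamma_f$. There is $v\in W_f$ of norm one such that $v\circ M^{-1}\in W_{M_*f}$ and*
$$\langle f',v\rangle\ge0\ge\langle f',v\circ M^{-1}\rangle\quad\text{for all }f'\in\Gamma_f .$$

*Proof.* Let $\Gamma_1$ and $\Gamma_2$ be the compact sets of Lemma 1(e) around $f$ and $M_*f$. Put $g_j(y)=My+b_j$, where $0\ne b_j\to0$. The sets $\Gamma_1$ and $(g_j^{-1})_*\Gamma_2$ are disjoint, since a common element $f'$ would give $0=T((g_j)_*f')=g_j(0)=b_j$.

Separate these sets and subtract a constant. This gives $v_j\in\mathcal L$ of norm one with $\langle\cdot,v_j\rangle\ge0$ on $\Gamma_1$ and $\langle\cdot,v_j\circ g_j^{-1}\rangle\le0$ on $\Gamma_2$. Since $f\in\mathcal B_c$,
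$$0\le\langle f,v_j\rangle\le\langle f-(g_j^{-1}M)_*f,\ v_j\rangle\to0 .$$
By Lemma 1(b), $|\langle\phi,v_j\rangle|\le\langle f,v_j\rangle$ for all $\phi$ in a fixed ball of $D_f$. By Lemma 1(a) and duality, the distance in $\mathcal L$ from $v_j$ to $W_f+\mathbb R1$ tends to zero. A subsequence therefore converges in norm, and its limit $v$ has norm one and satisfies $\langle f,v\rangle=0$.

The two inequalities pass to the limit on $\Gamma_1$ and $\Gamma_2$. They are equalities at $f$ and $M_*f$ respectively, so by convexity they extend to $\Gamma_f$. Lemma 1(d) completes the proof. ∎

### A.3 Functions of finite degree

Let $\mathcal H_k$ be the space of homogeneous harmonic polynomials of degree $k$. For a distribution $v$ on $\mathbb R^p\setminus\{0\}$, let $\Pi_kv$ be its $k$th spherical harmonic component. It has the form $\sum_ia_i(|y|^2)H_i(y)$, where the $H_i$ form a basis of $\mathcal H_k$ and the $a_i$ are distributions on $(0,\infty)$.

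We write $\deg v\le N$ if $\Pi_kv=0$ for all $k>N$. The degree is unchanged by *similarities*, by which we mean matrices $\lambda O$ with $\lambda>0$ and $O\in O(p)$. Each $\Pi_k$ is bounded on $\mathcal L$. For $v\in\mathcal L$, we have $\Pi_kv=0$ if and only if $v$ is annihilated by
$$\mathcal T_k=\{H(y)|y|^{2j}e^{-|y|^2}:H\in\mathcal H_k,\ j\ge0\},$$
because $e^{-|y|^2}\Pi_kv$ has an entire Fourier transform and is thus determined by its moments.

For a matrix $B$, put $\partial_B=(By)\cdot\nabla$. If $H\in\mathcal H_k$, then
$$\partial_B\{a(|y|^2)H\}=2a'(|y|^2)(y^\top By)H+a(|y|^2)\,\partial_BH .$$
So $\partial_B$ raises the degree by at most two. Its component from degree $k$ to degree $k+2$ is
$$E_B\{a(|y|^2)H\}=2a'(|y|^2)\,[(y^\top By)H], \tag{A.1}$$
where the bracket denotes the harmonic representative modulo $|y|^2$.

The polynomial $|y|^2$ is prime in $\mathbb R[y]$ for $p\ge2$, and it divides no nonzero harmonic polynomial. Hence $H\mapsto[(y^\top By)H]$ is injective when $0\ne B\in\mathcal S$. For such $B$ and $u=\sum_ia_i(|y|^2)H_i$, it follows that
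$$E_B^{\,j}u=0\quad\Longrightarrow\quad\text{every $a_i$ is a polynomial of degree less than $j$}. \tag{A.2}$$

In Lemmas 3–5, $W$ is any finite-dimensional subspace of $\mathcal L$, and $W^0$ is its subspace of elements of finite degree. Call $O\in O(p)$ *generic for $W$* if
$$v,w\in W\text{ and }\deg(v-w\circ O)<\infty\quad\Longrightarrow\quad v,w\in W^0 .$$
The next result is a linear analogue of the separation lemma for permutation groups (Neumann, 1976).

**Lemma 3.** *Generic matrices are dense in $O(p)$.*

*Proof.* Let $W'$ be a complement of $W^0$ in $W$, with basis $w_1,\dots,w_r$. Fix a connected component $G$ of $O(p)$. Let $Z_N$ be the set of $O\in G$ for which some nonzero pair $(v,w)\in W'\times W'$ has $\deg(v-w\circ O)\le N$. Every $O\in G$ outside $\bigcup_NZ_N$ is generic. By Baire's theorem it suffices to show that each $Z_N$ is nowhere dense.

The condition on $(v,w)$ is the linear system $\langle\varphi,v-w\circ O\rangle=0$, for $\varphi\in\mathcal T_k$ and $k>N$. Its coefficients are polynomials in the entries of $O$. Thus $Z_N$ is the common zero set of certain minors, and is nowhere dense unless it equals $G$.

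Suppose that $Z_N=G$. Apply Cramer's rule to a largest minor that does not vanish identically on $G$. This gives a solution $v(O)$, $w(O)=\sum_jc_j(O)w_j$, not identically zero, whose coordinates are polynomials in $O$ of degree at most some $D$.

Let $\varphi\in\mathcal T_k$ with $k>\max(N,2D)$, and put $F(O)=\langle\varphi,v(O)\rangle$. Then
$$\int_GF(O)^2\,dO=\sum_j\int_GF(O)c_j(O)\,\langle\varphi,w_j\circ O\rangle\,dO .$$
The last factor is a matrix coefficient of $\mathcal H_k$. The product $Fc_j$ is a sum of matrix coefficients of tensor powers of $\mathbb R^p$ of order less than $k$. These have no $SO(p)$-constituent in common with $\mathcal H_k$, since planar rotations act on them with frequencies less than $k$. By Schur orthogonality the integrals vanish.

Hence $v(O)$ has finite degree, so $v(O)=0$. Then $w(O)$ has finite degree, so $w(O)=0$. This holds for all $O\in G$, a contradiction. ∎

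**Lemma 4.** *Let $v(s)\in W$ and $A(s)\in\mathcal S$ be analytic near $s=0$, with $A(0)=0$ and $A\not\equiv0$. If $\deg(v(s)\circ e^{A(s)})\le N$ for all small $s\ge0$, then each $v(s)$ is a constant function.*

*Proof.* Write $v(s)=\sum_is^iv_i$ with $v_i\in W$. In the sense of distributions, the Taylor series of $v(s)\circ e^{A(s)}$ is
$$\sum_{j\ge0}\frac1{j!}\,\partial_{A(s)}^{\,j}\sum_is^iv_i , \tag{A.3}$$
and all its coefficients have degree at most $N$. Applying the formal inverse $\exp(-\partial_{A(s)})$ shows that each $v_i$ has finite degree, so $v_i\in W^0$. After increasing $N$ we may assume that $\deg v_i\le N$ for all $i$.

Subtract from $v(s)$ its $\omega$-weighted mean, and suppose that the result is not identically zero. Every $\Pi_kv_i$ now lies in $\mathcal L$ and has weighted mean zero. So a nonzero $\Pi_kv_i$ is not a polynomial.

Write $A(s)=s^aB+O(s^{a+1})$ with $B\ne0$, and let
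$$\gamma=\min\{i-ak/2:\ \Pi_kv_i\ne0\}.$$
Let $\kappa\in\{0,1\}$ be the parity of a minimizing $k$. Then $i_0=\gamma+a\kappa/2$ is an integer. Put $u_l=\Pi_{\kappa+2l}\,v_{i_0+al}$ for $0\le l\le N$, where $v_i=0$ for $i<0$. At least one $u_l$ is nonzero.

Fix $J>N$. Suppose that a term of (A.3), with $j$ derivatives acting on $\Pi_kv_i$, contributes to degree $\kappa+2J$. Then $k+2j\ge\kappa+2J$, so its order in $s$ is at least
$$i+aj\ \ge\ \gamma+a(k+2j)/2\ \ge\ i_0+aJ .$$
The order equals $i_0+aJ$ only if $\Pi_kv_i$ is some $u_l$, $j=J-l$, and every derivative acts as $E_B$. The coefficient of $s^{i_0+aJ}$ in degree $\kappa+2J$ vanishes, so
$$\sum_{l=0}^N\frac{E_B^{\,J-l}u_l}{(J-l)!}=0 .$$
For $J=N+1,\dots,2N+1$, multiply by $J!$ and apply $E_B^{\,2N+1-J}$:
$$\sum_{l=0}^NJ(J-1)\cdots(J-l+1)\;E_B^{\,2N+1-l}u_l=0 .$$
The falling factorials form a basis of the polynomials in $J$ of degree at most $N$, so this system is nonsingular. Hence $E_B^{\,2N+1-l}u_l=0$ for each $l$. By (A.2), each $u_l$ is a polynomial and is therefore zero. This is a contradiction. ∎

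**Lemma 5.** *Suppose that $W$ contains no nonzero constant.*

*(a) There are at most countably many $A\in\mathcal S$ for which $W\circ e^A$ contains a nonzero element of finite degree.*

*(b) Every generic $O$ has a neighborhood in $GL(p)$ in which $W\cap(W\circ M)\ne\{0\}$ holds only if $M$ is a similarity.*

*Proof.* For $w\in\mathcal L$ and $\varphi\in\bigcup_k\mathcal T_k$,
$$\langle\varphi,w\circ M\rangle=|\det M|^{-1}\int w(y)\,\varphi(M^{-1}y)\,dy .$$
Near each invertible matrix, these functions of $M$ extend holomorphically to a complex neighborhood that does not depend on $\varphi$ or $w$. Any family of equations formed from them therefore defines an analytic set.

We use the curve selection lemma (Łojasiewicz, 1965): if $z$ is in the closure of a semianalytic set $Z$, there is an analytic arc $z(s)$ with $z(0)=z$ and $z(s)\in Z$ for small $s>0$.

(a) Fix $N$. It suffices to show that the set of $A$ for which $W\circ e^A$ contains a nonzero element of degree at most $N$ has no accumulation point. Suppose that $A_j\to A$, where the $A_j\ne A$ lie in this set. Polar decomposition gives $e^{-A}e^{A_j}=e^{B_j}O_j$ with $B_j\in\mathcal S\setminus\{0\}$ and $B_j\to0$.

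There are then $v_j$ in a Euclidean unit sphere of $W\circ e^A$ with $\deg(v_j\circ e^{B_j})\le N$. By compactness and curve selection, there is an analytic arc $(v(s),B(s))$ of such pairs with $B(0)=0$ and $B\not\equiv0$. By Lemma 4, $v(s)$ is a nonzero constant, which is impossible.

(b) Suppose not. Curve selection gives analytic arcs $v(s),w(s)\in W$ and $M(s)$, with $w(s)\neq0$ and $v(s)=w(s)\circ M(s)$. Here $M(0)=O$, and $M(s)$ is not a similarity for $s>0$.

Write $M(s)=e^{B(s)}O$ with $B(0)=0$, and compare Taylor coefficients. We obtain $v_i-w_i\circ O=R_i\circ O$, where $R_i$ is a finite combination of iterated derivatives $\partial_B$ of $w_0,\dots,w_{i-1}$. Since $O$ is generic, induction gives $v_i,w_i\in W^0$. Hence $v(s)$ has bounded degree.

Now use the polar decomposition $M(s)=e^{A(s)}\lambda(s)O(s)$, where $A(s)\in\mathcal S$, $A(0)=0$ and $A\not\equiv0$. The function $w(s)\circ e^{A(s)}$ has the same degree as $v(s)$. By Lemma 4, $w(s)$ is a nonzero constant, which is impossible. ∎

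### A.4 Proof of Theorem 1

Central symmetry gives $\mu=T(f_{\mu,\Sigma})=h(c)$, and we translate so that this point is $0$. Put $\Gamma=\theta^{-1}(c)\cap\mathcal U_*$, which we may assume nonempty. Let $W$ be the space of $v\in\mathcal L$ annihilated by all of $\Gamma$. It contains no nonzero constant, and it is finite-dimensional by Lemma 1(a) and (d).

Let $f=f_{0,\Sigma}\in\Gamma$, and change coordinates by $\Sigma^{1/2}$ so that $f$ is spherical. By Lemma 3, choose matrices $O_j\to I$ that are generic for $W_f$. Apply Lemma 2 with $M=O_j$. It gives $v_j\in W_f$ of norm one such that $v_j\circ O_j^{-1}\in W_f$ and
$$\langle f',v_j\rangle\ge0\ge\langle f',v_j\circ O_j^{-1}\rangle\qquad(f'\in\Gamma).$$
Genericity gives $v_j\in W_f^0$. A subsequence converges to a nonzero $v\in W_f^0$, and the two inequalities give $\langle f',v\rangle=0$ on $\Gamma$.

In the original coordinates, $W\circ\Sigma^{1/2}$ therefore contains a nonzero element of finite degree. By Lemma 5(a), this happens for at most countably many shapes. ∎

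### A.5 Proof of Theorem 2

Put $d=p(p+3)/2-1=\dim(\mathbb R^p\times\mathcal S)$. Let $S(y)=y/|y|$ and $V=(S,\ SS^\top-I/p)$, so that (5) reads $\int fV=0$. We first show that these $d$ equations do not determine the center.

**Lemma 6.** *Let $f_0$ be spherical with Cauchy tails. Every $L^1$ neighborhood of $f_0$ contains densities $f$ and $g_*f$ in $\mathcal P_c$, with $g$ affine and $g(0)\ne0$, such that $\int fV=\int(g_*f)V=0$.*

*Proof.* Here $e_1,e_2$ are coordinate vectors, $\partial_1=\partial/\partial y_1$, and $B=e_1e_2^\top+e_2e_1^\top$. Differentiation gives
$$\partial_BV=\big(BS-(S^\top BS)S,\ \ BSS^\top+SS^\top B-2(S^\top BS)SS^\top\big),$$
$$\partial_1V=|y|^{-1}\big(e_1-S_1S,\ \ e_1S^\top+Se_1^\top-2S_1SS^\top\big).$$
The first is bounded, and the second has coordinates in $\mathcal L$ because $p\ge2$. On the sphere, $\mathbb E[(S^\top BS)SS^\top]=2B/\{p(p+2)\}$. Hence
$$\int f_0\,\partial_BV=\Big(0,\ \frac{2}{p+2}B\Big). \tag{A.4}$$

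The $2d+1$ coordinates of $\Psi=(1,V,\partial_BV)$ are linearly independent. Indeed, suppose that $c+v+\partial_B(w_1+w_2)=0$. Here $v$ is a combination of coordinates of $V$, and $w_k=|y|^{-k}H_k$ with $H_k\in\mathcal H_k$. The components of degrees three and four are $E_Bw_1$ and $E_Bw_2$. By (A.2), $w_1=w_2=0$, and then $c=0$ and $v=0$. Fix $\phi_1,\dots,\phi_{2d+1}\in\mathcal C_{00}$ biorthogonal to the coordinates of $\Psi$.

The average of $\partial_1V$ over the two points $\pm\cos\delta\,e_1+\sin\delta\,e_2$ equals
$$\sin\delta\,\big(\sin\delta\,e_1,\ -\cos2\delta\;B\big).$$
Given $\varepsilon>0$, take $\delta$ small, scale the two point masses and smooth them. This gives a nonnegative $\psi\in\mathcal C_{00}$, vanishing near the origin, with
$$\Big|\int\psi\,\partial_1V+\Big(0,\ \frac2{p+2}B\Big)\Big|\le\varepsilon . \tag{A.5}$$

For $\eta>0$ put $\psi_\eta=\eta\,(\eta^2I)_*\psi$. It has mass $\eta\int\psi$, and homogeneity gives $\int\psi_\eta\,\eta\,\partial_1V=\int\psi\,\partial_1V$. Let $\Psi_\eta=(1,V,\partial_BV+\eta\,\partial_1V)$. By (A.4) and (A.5),
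$$\Big|\int(f_0+\psi_\eta)\Psi_\eta-(1,0,0)\Big|\le\varepsilon+O(\eta).$$

Let $g_s$ be the flow of the affine vector field $By+\eta e_1$, and put $\Psi_{\eta,s}=(1,V,(V\circ g_s-V)/s)$. Almost everywhere, the last block is the average of $(\partial_BV+\eta\,\partial_1V)\circ g_r$ over $0\le r\le s$. So $\Psi_{\eta,s}\to\Psi_\eta$ in $\mathcal L$ as $s\to0$. Also $\Psi_\eta\to\Psi$ in $\mathcal L$ as $\eta\to0$.

Choose first $\eta$ and then $s>0$ small. The matrix $(\int\phi_j\Psi_{\eta,s})_j$ is close to the identity. Hence there are coefficients $c_j$, with $|c_j|\le4\varepsilon$, such that
$$f=f_0+\psi_\eta+\sum_jc_j\phi_j\quad\text{satisfies}\quad\int f\,\Psi_{\eta,s}=(1,0,0).$$
Thus $\int f=1$ and $\int fV=\int f\,(V\circ g_s)=0$. For small $\varepsilon$, $\eta$ and $s$, we have $f\in\mathcal P_c$, and both $f$ and $(g_s)_*f$ are as close to $f_0$ in $L^1$ as we wish. Finally, $g_s(0)=s\eta e_1+O(s^2)\ne0$. ∎

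**Proof of Theorem 2(i).** Suppose that $m\le d$. By appending zero coordinates, assume that $m=d$. Change coordinates so that $\mathcal U$ contains a spherical density. Approximate it by a spherical density in $\mathcal C_{00}$ and mix in a small amount of the Cauchy density. This gives a spherical $f_0\in\mathcal U$ with Cauchy tails.

*Step 1. Outside a meager set of values $c\in\mathbb R^d$, every $f\in\mathcal U_c$ with $\theta(f)=c$ has $\dim W_f=d$.*

Let $\mathcal Q$ be a countable norm-dense subset of $\mathcal U_c$. Suppose that $f\in\mathcal U_c$ has $j=\dim W_f<d$. The affine map $f'\mapsto\langle f',\cdot\rangle$ takes $\{f'\in\mathcal B_c:\int f'=1\}$ onto $W_f^*$ and sends $f$ to $0$. So there are $j+1$ points of $\mathcal Q$, arbitrarily near $f$, whose images have $0$ in their convex hull. By Lemma 1(a) and (b), the corresponding convex combination lies in $\Gamma_f$.

Thus $\theta(f)\in\theta(\Delta)$, where $\Delta$ is the convex hull of at most $d$ points of $\mathcal Q$. There are countably many such $\Delta$. It suffices to show that each compact set $\theta(\Delta)$ has empty interior.

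Regard $\Delta$ as a subset of $\mathbb R^{d-1}$, and suppose that $\theta(\Delta)$ contains a sphere $c_0+r\,\mathbb S^{d-1}$. For $z\in\mathbb S^{d-1}$, the set $\Delta(z)=\Delta\cap\theta^{-1}(c_0+rz)$ is nonempty, compact and convex. It is disjoint from $\Delta(-z)$, and a vector that strictly separates the two sets also does so for nearby $z$. A partition of unity gives a continuous map $a:\mathbb S^{d-1}\to\mathbb R^{d-1}$ with
$$a(z)^\top(x-x')>0\qquad(x\in\Delta(z),\ x'\in\Delta(-z)).$$
Then $a(z)\ne a(-z)$ for all $z$, contradicting the Borsuk–Ulam theorem.

*Step 2. Choice of a level set.*

For $\tau=(b,A)\in\mathbb R^p\times\mathcal S$, put $g_\tau(y)=e^Ay+b$. On a small closed ball about $0$, define $\Theta(\tau)=\theta((g_\tau)_*f_0)$. By Theorem 1 its fibers are countable, hence totally disconnected.

A value of a continuous map is *stable* if every uniformly close continuous map also takes it. We use the following facts from Bonk and Kleiner (2002, Proposition 3.2 and Lemma 3.7). Consider a continuous map into $\mathbb R^d$, with totally disconnected fibers, on a compact metric space of topological dimension at least $d$. Its stable values form a nonempty open set. The fiber of each stable value contains a point such that the value remains stable on every neighborhood of that point.

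Choose a stable value $c$ of $\Theta$ outside the meager set of Step 1, and such a point $\tau_0$ in its fiber. Change coordinates by $g_{\tau_0}$, which only reparametrizes the family $\{(g_\tau)_*f_0\}$. Now $\theta(f_0)=c$, $h(c)=0$, and $c$ is a stable value of $\Theta$ on every small ball about $0$.

Put $\Gamma=\theta^{-1}(c)\cap\mathcal U_c$. All the spaces $W_f$ with $f\in\Gamma$ have dimension $d$. By Lemma 1(c), they equal a single space $W$. By Lemma 1(a) and (b), $\Gamma$ is relatively open in the convex set $\{f\in\mathcal U_c:f\perp W\}$. It is also relatively closed. Therefore
$$\Gamma=\{f\in\mathcal U_c:f\perp W\},\qquad T=0\text{ on }\Gamma. \tag{A.6}$$
By (3) and Lemma 2,
$$f\in\Gamma\text{ and }g_*f\in\Gamma\quad\Longrightarrow\quad g\text{ is linear and }W\cap(W\circ g)\ne\{0\}. \tag{A.7}$$

*Step 3. The space $W$ is invariant under similarities.*

Let $O$ be generic for $W$. Choose a ball of parameters $\tau$ so small that $e^A\lambda O$ lies in the neighborhood of Lemma 5(b) whenever $\lambda$ is near $1$. If $\lambda$ is close to $1$ and $f\in\Gamma$ is close to $f_0$, then $(\lambda O)_*f$ is close to $f_0$ in $L^1$. The map $\tau\mapsto\theta((g_\tau\lambda O)_*f)$ is then uniformly close to $\Theta$ on the ball.

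By stability, $(g_\tau\lambda O)_*f\in\Gamma$ for some $\tau=(b,A)$ in the ball. Now (A.7) gives $b=0$, and Lemma 5(b) then gives $A=0$. Thus $(\lambda O)_*f\in\Gamma$, which means that $f\perp W\circ(\lambda O)$.

By (A.6), the densities of $\Gamma$ near $f_0$ span $\{\phi\in\mathcal B_c:\phi\perp W\}$. Since $\mathcal B_c$ separates the points of $\mathcal L$, we obtain $W\circ(\lambda O)=W$. Generic matrices are dense, so $W$ is invariant under $O(p)$. It is then invariant under dilations near $1$, and hence under all dilations.

*Step 4. There are real $\alpha_1,\alpha_2$ such that*
$$W=\{|y|^{\alpha_1}H_1(S)+|y|^{\alpha_2}H_2(S):\ H_1\in\mathcal H_1,\ H_2\in\mathcal H_2\}. \tag{A.8}$$

The map $\phi\mapsto\langle\phi,\cdot\rangle$ takes $\{\phi\in\mathcal C_{00}:\int\phi=0\}$ onto $W^*$. Average a linear right inverse over $O(p)$. Its range $F$ is an $O(p)$-invariant space in duality with $W$, so $F$ and $W$ are isomorphic representations.

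For small $\tau$ there is a unique $\phi_\tau\in F$ with $f_0+\phi_\tau\perp W\circ g_\tau^{-1}$. It depends continuously on $\tau$, and $\phi_0=0$. By uniqueness, $\tau\mapsto\phi_\tau$ commutes with $O(p)$, which acts on parameters by $(b,A)\mapsto(Ob,OAO^\top)$. By (A.6), $(g_\tau^{-1})_*(f_0+\phi_\tau)\in\Gamma$.

The map $\tau\mapsto\phi_\tau$ is injective near $0$. Indeed, if $\phi_\tau=\phi_{\tau'}$, then (A.7) applies to $g=g_{\tau'}^{-1}g_\tau$, which is close to the identity. For a fixed generic $O$, Step 3 gives $W\cap(W\circ(gO))\ne\{0\}$. By Lemma 5(b), $g$ is a similarity. It has determinant one, so it is orthogonal. Uniqueness of the polar decomposition gives $\tau=\tau'$.

It follows that $\tau$ and $\phi_\tau$ have the same stabilizer in $O(p)$. The spaces $\mathcal H_k$ are inequivalent and absolutely irreducible under $O(p)$. Hence $W=\bigoplus_kR_k\otimes\mathcal H_k$, where each $R_k$ is a space of radial functions.

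A parameter $(b,0)$ with $b\neq0$ is not fixed by $-I$, so some odd $k$ occurs. A parameter $(0,A)$ with $A\ne0$ is fixed by $-I$ but not by all of $O(p)$, so some even $k'\ge2$ occurs. Note that $\dim\mathcal H_1+\dim\mathcal H_2=d$.

If $p\ge3$, then $\dim\mathcal H_k$ is strictly increasing in $k$, so $W\cong\mathcal H_1\oplus\mathcal H_2$.

If $p=2$, then $d=4$ and $W\cong\mathcal H_k\oplus\mathcal H_{k'}$. By invariance of domain, the $\phi_\tau$ fill a neighborhood of $0$ in $F$. So there is a nonzero $\tau$ fixed by a rotation of order $k$, and another fixed by a rotation of order $k'$. The only rotations that can fix a nonzero $\tau$ are $\pm I$. Hence $k=1$ and $k'=2$.

In both cases $R_1$ and $R_2$ are one-dimensional and invariant under dilations. Dilations act on each by a continuous character $\lambda\mapsto\lambda^\alpha$, so each is spanned by a power of $|y|$. This proves (A.8).

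*Step 5. Both exponents are zero.*

Suppose that $\alpha=\alpha_k\ne0$. Take $0\ne H\in\mathcal H_k$ and a nonzero $a\ge0$ that is continuous with compact support in $(0,\infty)$. Put $\phi=a(|y|)H(S)$, with $a$ so small that $f=f_0+\phi\in\mathcal U_c$. Then $f$ is not orthogonal to $W$, so $\theta(f)\ne c$.

Choose a radial $\chi\in\mathcal C_{00}$ with $\chi\ge|\phi|$, and put $\psi=\chi-\phi\ge0$. Radial functions are orthogonal to $W$, and $\phi$ is orthogonal to the other summand of (A.8). By homogeneity,
$$f+\lambda^{-\alpha}(\lambda I)_*\psi\ \perp\ W\qquad\text{for every }\lambda>0 .$$
Let $\lambda^{\alpha}\to\infty$ and normalize these functions to have mass one. They lie in $\mathcal P_c$ and converge to $f$ in $L^1$. By (A.6), they eventually lie in $\Gamma$. Continuity gives $\theta(f)=c$, a contradiction.

*Step 6. Conclusion.*

By Steps 4 and 5, $W$ is spanned by the coordinates of $V$. Lemma 6 and (A.6) give $f\in\Gamma$ and $g_*f\in\Gamma$ with $g(0)\ne0$. This contradicts (A.7). Hence $m\ge d+1=p(p+3)/2$. ∎

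**Proof of Theorem 2(ii).** We use Dudley et al. (2009; Theorems 6(e) and 9(d) of the long version). Let $\nu>1$, and consider the laws that give mass less than $(\nu+j)/(\nu+p)$ to every affine subspace of dimension $j<p$. For each such law the expectation of (4) has a unique minimizer, which depends weakly continuously on the law.

Every law with a density satisfies this condition, so the minimizer is a fit on $\mathcal P$. Transforming the data and the parameters by the same affine map changes the expected loss by an additive constant. Uniqueness then gives (3). ∎

### A.6 Proofs of the corollaries

**Proof of Corollary 1.** For (i), take the centroid of the convex hull of $T(f)$ with respect to Lebesgue measure on its affine hull. This is an equivariant $\mathbb R^p$-valued report, so Theorem 2 applies.

For (ii), change coordinates so that the Gaussian density is standard and $u$ is parallel to the first axis. Let $\varphi$ be the standard normal density on $\mathbb R$. The map $f'\mapsto\varphi\otimes f'$ is an affine isometry from densities on $\mathbb R^{p-1}$ into $\mathcal P$. Hence $f'\mapsto\theta(\varphi\otimes f')$ is a fit on an open convex set containing a Gaussian density.

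Affine maps of the last $p-1$ coordinates have linear parts that fix $u$. So the last $p-1$ coordinates of $T(\varphi\otimes f')$ form an equivariant report. Theorem 2 in dimension $p-1\ge2$ gives
$$m\ge\frac{(p-1)(p+2)}2=\frac{p(p+1)}2-1 .\qquad∎$$

**Proof of Corollary 2.** A function that is integrable against every density is essentially bounded. Hence, if $f_j\to f$ in $L^1$, the expected losses converge at every $\eta$. They are finite convex functions on an open set, so they converge uniformly on compact subsets. The limit has a unique minimizer, and convexity gives $\theta(f_j)\to\theta(f)$. Thus $\theta$ is a fit on $\mathcal P$, and Theorem 2 applies. ∎
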